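# Lattice codes for the Gaussian multi-relay channel: the dispersion of coherent Decode-and-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Devroye showed that nested lattice codes achieve the Decode-and-Forward (DF) rate $C$ of Gaussian channels with one or more relays. We determine how quickly this rate can be approached. The channel has any fixed number $K$ of full-duplex relays, unit gains, strictly increasing noise variances and per-codeword power constraints. We assume that it is *coherent*, meaning that the destination's noise variance exceeds an explicit threshold. Nested lattice codes of length $n$ and error probability $\epsilon$ then carry $nC-\sqrt{nV_K}\,Q^{-1}(\epsilon)+o(\sqrt n)$ nats, with $V_K$ explicit. For physically degraded noises, no code does better. For independent noises, no code in which all relays recover the message does better, provided that each relay hears only the nodes before it. The dispersion $V_K$ is strictly below that of the point-to-point Gaussian channel of capacity $C$, and can be smaller by a factor of order $K$.

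**Index Terms:** lattice codes, multi-relay channel, decode and forward, list decoding, dispersion.

## I. Introduction

Lattice codes can replace random codes in cooperative relaying. Song and Devroye [1, Theorems 3, 7 and 8] introduced a lattice list decoder and used it to achieve the DF rate with one or more relays. Their theorems concern the limit of infinite blocklength. For coherent channels, we sharpen them to an exact second-order rate.

### A. Goal and motivation

Classical DF divides $n$ channel uses into $B$ equal blocks. Filling and emptying the relay pipeline costs on the order of $n/B$ nats. A safety margin in each block costs at least on the order of $\sqrt{nB}$ in total. This accounting gives a loss of order $n^{2/3}$ at best, compared with $\sqrt n$ on a single link.

We remove the margins by adding weak *probe* signals. A relay listens to its probe only until it can decode, and then helps to transmit that probe. Favorable noise at a relay thus becomes beamforming gain further down the chain. In the end only a weighted average of the noise fluctuations at the $K+1$ receivers matters.

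Two difficulties arise with several relays. First, the nodes before a relay do not know when it joins them, so they cannot adjust their beam. We use the fact that all the optimal beams are truncations of a single vector. Second, each relay's decisions disturb all later relays. We absorb these disturbances with probes of increasing energy.

### B. Related work

**Relay channels.** DF is due to Cover and El Gamal [2] and was extended to several relays in [3], [4]. Reznik, Kulkarni and Verdú [5] found the capacity of the degraded Gaussian multi-relay channel. The first-order formulas below are a reformulation of these known rates. Lattice DF schemes appear in [1], [6]. A relay that listens until it can decode is the idea behind dynamic DF [7], and Kumar and Caire [8] detect its decision time jointly with the message.

**Second-order rates.** The dispersion of the Gaussian channel was found in [9], [10]. The closest work on relays is by Fong and Tan [11]. They treat one degraded relay under expected power constraints and give second-order bounds that do not match. We are not aware of an earlier exact second-order result for these channels with two or more relays. Controlling the empirical correlation of superposed codewords follows Scarlett and Tan [12]. Our central limit argument follows the generating-function method of [13]. The destination uses tail tests of the kind familiar from tree codes.

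**Lattice codes for single links.** Dithering and MMSE scaling are taken from Erez and Zamir [14]. Finite-length performance of lattices is studied in [15], [16]. Our shaping lemma is a second-moment application of Siegel's formula [17]; see Ordentlich [18] for closely related bounds.

### C. Contributions and outline

- **A lattice list decoder with scores.** Theorem 2 in Section II gives a decoder whose scores may be added across blocks and layers.
- **The dispersion with $K$ relays.** Section III states the main result, Theorem 4. Corollary 5 shows that the dispersion can be of order $1/K$ at fixed capacity.
- **Achievability and converse.** Section IV constructs the lattice scheme. Section V proves the two matching converses.

## II. Preliminaries, Notation, and a Lattice List Decoder with Scores

Logarithms are natural, $Q$ is the standard Gaussian tail function, and
$$C(x)=\tfrac12\ln(1+x),\qquad V(x)=\frac{x(x+2)}{2(1+x)^2}.$$
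The notation $\tilde O$ hides fixed powers of $\ln n$. Implied constants may depend on the channel, including $K$.

### A. Lattice codes

For a lattice $\Lambda=F\mathbb Z^k$ with Voronoi region $\mathcal V$, let $\mathbf x\bmod\Lambda$ denote the representative of $\mathbf x$ in $\mathcal V$. Its norm is the distance from $\mathbf x$ to $\Lambda$.

**Lemma 1.** *Shaping lattices.* For each $A\ge2$ there is $\kappa\ge1$ such that, for every $k\ge2$, some lattice of volume $(2\pi e)^{k/2}$ has the following properties. If $\mathbf c$ is uniform on $\mathcal V$, then:

a) $\Pr\{|\|\mathbf c\|^2-k|>\kappa\ln k\}\le2k^{-A}$;

b) $\|\mathbf c\|\le\kappa\sqrt k$;

c) the projection of $\mathbf c$ on any fixed $d$-dimensional subspace has norm at most $k^{-1/2}$ with probability at least $(\kappa k)^{-d}$.

*Proof.* Put $v=(2\pi e)^{k/2}$, and let $\mathcal B_\pm$ be the centered balls of volumes $vk^{\pm A}$. By Stirling's formula, their radii satisfy $r_\pm^2=k+O(\ln k)$. Clearly $\Pr\{\mathbf c\in\mathcal B_-\}\le k^{-A}$.

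Let $L$ count the lattice points in $\mathbf c+\mathcal B_+$. Then
$$\mathbb EL=k^A,\qquad \mathbb EL(L-1)=v^{-1}\sum_{\lambda\in\Lambda\setminus\{0\}}\operatorname{Vol}\big(\mathcal B_+\cap(\mathcal B_++\lambda)\big).$$
Siegel's formula [17] states that, for integrable $f\ge0$, the Haar average of $\sum_{\lambda\ne0}f(\lambda)$ over lattices of volume $v$ is $v^{-1}\int f$. Hence some lattice has $\mathbb EL(L-1)\le k^{2A}$, so that $\operatorname{Var}L\le k^A$. Chebyshev's inequality gives $\Pr\{L=0\}\le k^{-A}$, which proves a).

The image of $\mathcal B_+$ fills more than half of $\mathbb R^k/\Lambda$, so it meets each of its translates. The covering radius is therefore at most $2r_+$, which proves b).

The density $f$ of the projection is even and log-concave [19], so $f(\alpha\mathbf x)\ge f(\mathbf x)$ for $0\le\alpha\le1$. By b), the ball of radius $\alpha\kappa\sqrt k$ has probability at least $\alpha^d$. Take $\alpha=1/(\kappa k)$. ∎

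### B. Nested lattice codes

Fix such a lattice and a prime $q$. Let $G$ be a uniformly random $k\times d$ matrix over $\mathbb F_q$, and let $\mathbf U$ be an independent dither, uniform on $\mathcal V$. For a message $v\in\mathbb F_q^d$, put
$$\mathbf t(v)=q^{-1}FGv\bmod\Lambda,\qquad \mathbf c(v)=(\mathbf t(v)+\mathbf U)\bmod\Lambda .$$
This is a dithered nested lattice code with fine lattice $\Lambda+q^{-1}FG\mathbb Z^d$. The labeling need not be injective.

For a fixed $w$, the word $\mathbf c(w)$ is uniform on $\mathcal V$ and independent of $G$. For $v\ne w$, we have $\mathbf c(v)=(\mathbf c(w)+\mathbf t(v-w))\bmod\Lambda$, where $\mathbf t(v-w)$ is uniform on $q^{-1}\Lambda/\Lambda$.

### C. The list decoder

Given nominal signal and noise powers $\Pi,N>0$, put $\beta=\sqrt\Pi/(\Pi+N)$. The *score* of $v$ for an observation $\mathbf y$ is
$$S(v)=kC(\Pi/N)+\frac k2-\frac{\Pi+N}{2N}\big\|(\beta\mathbf y-\mathbf c(v))\bmod\Lambda\big\|^2.\tag{1}$$
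For $\mathbf y=\mathbf x+\mathbf z\in\mathbb R^k$, the Gaussian information density is
$$\begin{aligned}\imath&=kC(\Pi/N)+\frac{\|\mathbf y\|^2}{2(\Pi+N)}-\frac{\|\mathbf z\|^2}{2N}\\&=kC(\Pi/N)+\frac{\|\mathbf x\|^2-k\Pi+2\langle\mathbf x,\mathbf z\rangle+\Pi(k-\|\mathbf z\|^2/N)}{2(\Pi+N)}.\end{aligned}\tag{2}$$

**Theorem 2.** *Lattice list decoding in arbitrary noise.*

a) If $\mathbf x=\sqrt\Pi\,\mathbf c(w)$ and $\mathbf y=\mathbf x+\mathbf z$, then $S(w)\ge\imath-\frac12(\|\mathbf c(w)\|^2-k)$ for every $\mathbf z$.

b) For $v\ne w$ and fixed $\mathbf y$ and $\mathbf c(w)$,
$$\mathbb E_G\,e^{S(v)}\le\exp\frac{\kappa^2k(\Pi+N)}{2Nq^2}.$$

*Proof.* Reduction modulo $\Lambda$ does not increase the norm. Part a) then follows from
$$\frac{\|\mathbf z\|^2}{N}+\|\mathbf c(w)\|^2=\frac{\|\mathbf y\|^2}{\Pi+N}+\frac{\Pi+N}{N}\|\beta\mathbf y-\mathbf c(w)\|^2 .$$

For b), let $\varphi$ be the centered Gaussian density with variance $\sigma^2=N/(\Pi+N)$ per coordinate. Then $e^{S(v)}=\operatorname{Vol}(\mathcal V)\,\varphi((\beta\mathbf y-\mathbf c(v))\bmod\Lambda)$, so
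$$\mathbb E_Ge^{S(v)}\le\operatorname{Vol}(\mathcal V/q)\sum_{\mathbf t\in q^{-1}\Lambda}\varphi(\beta\mathbf y-\mathbf c(w)-\mathbf t).$$
By Jensen's inequality, the symmetry of $\mathcal V$ and Lemma 1b), the average of $\varphi$ over $\mathbf x+\mathcal V/q$ is at least $\varphi(\mathbf x)e^{-\kappa^2k/(2\sigma^2q^2)}$. The cells around the points in the sum tile $\mathbb R^k$, and $\int\varphi=1$. ∎

*Remark 1.* Take $q\ge k$ and $k$ large. Out of $M$ messages, the list $\{v:S(v)\ge\gamma\}$ contains on average at most $2Me^{-\gamma}$ wrong ones. With high probability it contains the true one whenever $\imath\ge\gamma+\frac\kappa2\ln k$. Where [1] intersects lists of fixed sizes, we will add scores, so that a surplus in one observation offsets a deficit in another.

## III. Decode-and-Forward for the Multi-Relay Channel

### A. Channel model

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. The outputs are
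$$\mathbf Y_j=\sum_{i<j}\mathbf X_i+h\sum_{j<i\le K}\mathbf X_i+\mathbf Z_j,\qquad1\le j\le K+1,\tag{3}$$
with $h\in\{0,1\}$. The case $h=1$ is the channel of [1, Section III-B], and $h=0$ is the feed-forward form also used there. The two agree when $K=1$.

The noises are centered, jointly Gaussian and i.i.d. in time. Their variances satisfy $0=:N_0<N_1<\dots<N_{K+1}$. Let $\rho_{ij}$ be their correlation coefficients. We consider two cases:

- *Independent noises:* $\rho_{ij}=0$ for $i\ne j$.
- *Physically degraded noises:* $Z_1,Z_2-Z_1,\dots,Z_{K+1}-Z_K$ are independent, so $\rho_{ij}^2=N_i/N_j$ for $i\le j$.

The source encodes a uniform message $W$ with $M$ values into $n$ symbols. Each relay symbol is a function of that relay's earlier outputs. We require $\|\mathbf X_i\|^2\le nP_i$ always, where $P_i>0$. An error occurs if the destination's estimate is wrong.

In a *DF code*, each relay also outputs an estimate after the last channel use, and an error occurs if any estimate is wrong. No other restriction is placed on the relays.

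### B. The DF rate and its weights

The DF rate of [1], [3] for the order $1,\dots,K$ is
$$R_{\rm DF}=\max\ \min_{1\le j\le K+1}C\Big(\frac1{N_j}\sum_{l<j}\Big(\sum_{i\le l}x_{il}\Big)^2\Big),$$
where the maximum is over amplitudes with $\sum_{l=i}^Kx_{il}^2\le P_i$.

For $s>0$, put $\pi_l=s(N_{l+1}-N_l)$ for $0\le l\le K$, and define
$$a_0=\sqrt{P_0},\qquad a_{l+1}=\sqrt{a_l^2-\pi_l}+\sqrt{P_{l+1}}.\tag{4}$$
We call the channel **coherent** if some $s>0$ satisfies
$$a_l^2>\pi_l\quad(0\le l<K),\qquad a_K^2=\pi_K.\tag{5}$$

Each $a_l^2-\pi_l$ is continuous and strictly decreasing in $s$ where defined, so this $s$ is unique. The inequalities in (5) hold on an interval $(0,\bar s)$ that does not depend on $N_{K+1}$. Coherence is therefore the threshold condition
$$N_{K+1}>N_K+a_K(\bar s)^2/\bar s .$$
For $K=1$ it reads $P_0/N_1>(P_0+P_1)/N_2$.

For a coherent channel, set
$$\Omega_{-1}=0,\quad\Omega_0=1,\quad\Omega_{l+1}=\frac{\Omega_l\,a_{l+1}}{\sqrt{a_l^2-\pi_l}}\ \ (l<K),\quad\Omega_{K+1}=\infty .$$
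For $0\le i\le K$ and $1\le j\le K+1$, define the positive weights
$$\omega_i=\Omega_i-\Omega_{i-1},\qquad\nu_j=\frac1{\Omega_{j-1}}-\frac1{\Omega_j},\qquad\mu_j=\frac{\nu_jN_j}{\sum_{j'}\nu_{j'}N_{j'}}.$$
Note that $\sum_{j>l}\nu_j=1/\Omega_l$.

**Lemma 3.** *Beamforming identities.* For a coherent channel, $R_{\rm DF}=C(s)$ and
$$P_i=\omega_i^2\sum_{l=i}^K\frac{\pi_l}{\Omega_l^2},\qquad\sum_i\frac{P_i}{\omega_i}=s\sum_j\nu_jN_j.\tag{6}$$
Moreover, for all real $x_0,\dots,x_K$,
$$\sum_i\frac{x_i^2}{\omega_i}=\sum_{j=1}^K\nu_j\Big(\sum_{i<j}x_i-\frac{\Omega_{j-1}}{\omega_j}x_j\Big)^2+\nu_{K+1}\Big(\sum_ix_i\Big)^2.\tag{7}$$

*Proof.* Put $y_l=a_l/\Omega_l$ and $y_{K+1}=0$. By (4) and (5), $y_l^2-y_{l+1}^2=\pi_l/\Omega_l^2$ and $\omega_iy_i=\sqrt{P_i}$. This gives the first identity in (6). Both sides of the second equal $\sum_l\pi_l/\Omega_l$.

Identity (7) follows by summing over $j$ the identity
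$$\frac{y^2}{\Omega_{j-1}}+\frac{x_j^2}{\omega_j}-\frac{(y+x_j)^2}{\Omega_j}=\nu_j\Big(y-\frac{\Omega_{j-1}}{\omega_j}x_j\Big)^2,\qquad y=\sum_{i<j}x_i.$$

The amplitudes $x_{il}=\sqrt{\pi_l}\,\omega_i/\Omega_l$ give every receiver the signal-to-noise ratio $s$. For any admissible amplitudes with ratios $s_j$, the Cauchy–Schwarz inequality gives
$$\sum_j\nu_jN_js_j=\sum_l\frac{(\sum_{i\le l}x_{il})^2}{\Omega_l}\le\sum_i\frac{P_i}{\omega_i}.$$
By (6), $\min_js_j\le s$. ∎

### C. The second-order rate

Write $C=C(s)$ and
$$V_K=V(s)\sum_{i,j=1}^{K+1}\mu_i\mu_j\rho_{ij}^2.\tag{8}$$

**Theorem 4.** *Lattices achieve the optimal second-order DF rate.* Fix $K\ge1$, a coherent channel (3) and $0<\epsilon<1$.

a) For either noise model and either value of $h$, there are DF codes, built from dithered nested lattice codes and decoded with the scores (1), with error probability at most $\epsilon$ and
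$$\ln M=nC-\sqrt{nV_K}\,Q^{-1}(\epsilon)+o(\sqrt n).\tag{9}$$

b) For physically degraded noises, the right side of (9) is an upper bound on $\ln M$ for all codes with error probability at most $\epsilon$.

c) For independent noises and $h=0$, it is an upper bound for all DF codes with error probability at most $\epsilon$.

**Corollary 5.** *Long chains can have small dispersion.* Every coherent channel satisfies
$$\frac{V(s)}{K+1}\le V_K<V(s).$$
For every $K$ and $s$, some coherent channel with independent noises attains the lower bound, and some coherent physically degraded channel has $V_K\le2V(s)/(K+1)$.

*Proof.* The bounds follow from $\sum_j\mu_j=1$, $\mu_j>0$ and $0\le\rho_{ij}^2<1$ for $i\ne j$.

For the examples, take $N_j=3^j$ and $\nu_j\propto1/N_j$ with sum one. Define $1/\Omega_l=\sum_{j>l}\nu_j$, and define the powers by (6). Then $a_l=\Omega_l(\sum_{i\ge l}\pi_i/\Omega_i^2)^{1/2}$ satisfies (4) and (5), and $\mu_j=1/(K+1)$. Finally, $\sum_{i,j}3^{-|i-j|}\le2(K+1)$. ∎

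Both directions of Theorem 4 use the same limit theorem. For vectors of length $m$, define
$$\xi_j(\mathbf E)=\frac{2\langle\mathbf E,\mathbf Z_j\rangle+s(mN_j-\|\mathbf Z_j\|^2)}{2(1+s)N_j}.\tag{10}$$
Call a sequence *predictable* if each entry is a function of earlier noise samples and of variables independent of the noises.

**Lemma 6.** *Weighted fluctuations.* Let $\mathbf E_1,\dots,\mathbf E_{K+1}$ be predictable sequences of length $n$, and put $\Xi=\sum_j\mu_j\xi_j(\mathbf E_j)$. Let $\eta_n\to0$, and let $\mathcal G_n$ be the event that
$$|\langle\mathbf E_i,\mathbf E_j\rangle-nsN_i|\le\eta_nn\quad\text{for all }i\le j\text{ with }\rho_{ij}\ne0.\tag{11}$$
Then $\limsup_n\Pr\{\mathcal G_n,\ \Xi\ge x\sqrt n\}\le Q(x/\sqrt{V_K})$ for every real $x$. If $\Pr\{\mathcal G_n\}\to1$, then $\Xi/\sqrt n$ converges in law to $\mathcal N(0,V_K)$.

The proof is in the Appendix.

## IV. The Lattice Scheme: Proof of Theorem 4a)

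Fix a real $x$. We construct codes with $\ln M=nC+x\sqrt n+o(\sqrt n)$ and error probability at most $1-Q(x/\sqrt{V_K})+o(1)$. Letting $x$ increase to $-\sqrt{V_K}\,Q^{-1}(\epsilon)$ then proves (9).

### A. Description of the scheme

**Blocks and frames:** Put
$$g=n^{1/11},\quad J=\lceil g^2\rceil,\quad m_0=J\lceil g^3\rceil,\quad T=\lceil g^{1/5}\rceil,\quad\Delta=Tm_0.$$
Every $\tilde O(g^5)$ quantity is $o(\Delta)$, and $T\Delta=o(\sqrt n)$.

Take the longest sequence $T,T+1,\dots,H,\dots,T+1,T$ whose sum is at most $\lfloor n/m_0\rfloor$. The shortfall is at most $2H$. By repeating at most two entries in place, we make it smaller than $T$. Call the result $u_1,\dots,u_B$.

Block $t$ has length $m_t=m_0u_t$ and consists of $J$ equal *frames*. Fewer than $\Delta$ channel uses are left idle, and
$$B\asymp g^3,\quad m_t=O(g^8),\quad u_t\ge\min(t,B+1-t),\quad\sum_t\frac1{u_t}=O(\ln n).\tag{12}$$

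**Messages:** Choose a prime $q\in[n,2n]$. Put $B'=B-T$ and $\theta=3KC+1$. The message consists of chunks $w_1,\dots,w_{B'}$. Chunk $b$ is a vector over $\mathbb F_q$ with $e^{R_b}$ values, where $R_b$ is
$$m_bC+\theta(m_{b+1}-m_b)+x\sqrt n/B'\tag{13}$$
rounded down to a multiple of $\ln q$. Hence $\ln M=nC+x\sqrt n+O(T\Delta)$.

Let $w^b$ denote the first $b$ chunks. It is empty for $b\le0$ and is the whole message for $b\ge B'$.

**Codebook construction:** Each frame has layers $l=0,\dots,2K$. Even layers are *main layers*, and layer $2j-1$ is the *probe* of relay $j$. In block $t$, layer $l$ encodes $w^{t-l}$. The layer–block pairs with $t-l=b$ form *diagonal* $b$.

For every layer and frame, use a lattice from Lemma 1 with $A=2K+1$, in the dimension $k$ of the frame. Draw an independent matrix $G$ and $n^{2K+1}$ independent dithers.

The codewords $\mathbf c_{2K},\dots,\mathbf c_0$ of a frame are selected in that order. Layer $l$ uses the first dither for which

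- $|\|\mathbf c_l\|^2-k|\le\kappa\ln k$, and
- the projection of $\mathbf c_l$ on the span of $\mathbf c_{l+1},\dots,\mathbf c_{2K}$ has norm at most $k^{-1/2}$.

If no dither qualifies, it uses the first one. Higher layers encode shorter prefixes, so $\mathbf c_l$ is a function of $w^{t-l}$.

By Lemma 1, given the higher layers, each dither qualifies independently with probability at least $\frac12(\kappa k)^{-2K}$ for large $n$. Thus all selections for the transmitted message succeed with probability tending to one.

**Power allocation:** Put $\Gamma_j=g^4\ln^jn$. The probe powers in block $t$ are
$$p_{2j-1,t}=4(1+s)N_j\Big(\frac{\Omega_j}{\Omega_{j-1}}\Big)^2\frac{\Gamma_j}{m_t}.\tag{14}$$
The main powers are defined successively for $j=1,\dots,K$. For $1\le b\le B'$, choose $p_{2j-2,\,b+2j-2}$ to solve
$$\sum_{i=0}^{j-1}m_{b+2i}\,C\Big(\frac{p_{2i,\,b+2i}}{N_j+\sum_{i'<i}p_{2i',\,b+2i}}\Big)=R_b-\Gamma_j.\tag{15}$$
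In the remaining blocks, put $p_{2j-2,t}=\pi_{j-1}$.

If every $p_{2i,t}$ is replaced by $\pi_i$, both sides of (15) equal $m_bC+O(m_0)$. The unknown appears only in the last summand. By induction on $j$, the solutions exist for large $n$ and satisfy $p_{2i,t}=\pi_i+O(1/u_t)$.

**Encoding:** In each frame, relay $j$ is either *listening* or *informed*. The $K$ relay modes form the *state* of the frame. Layer $l$ is sent by nodes $0,\dots,r_l$. Here $r_l=\lceil l/2\rceil$, except that $r_{2j-1}=j-1$ while relay $j$ is listening.

With $\delta=\Delta/n$, node $i$ sends $\sum_lx_{il}\mathbf c_l$, where
$$x_{il}=\frac{\omega_i\sqrt{p_{l,t}}}{\Omega_{\lceil l/2\rceil}}\,\mathbf 1\{i\le r_l\}\quad(l<2K),\qquad x_{i,2K}=\Big(P_i-\delta-\sum_{l<2K}x_{il}^2\Big)^{1/2}.$$
These amplitudes depend on no mode other than the node's own. By (6),
$$x_{i,2K}=\omega_i\sqrt{\pi_K}/\Omega_K+O(1/u_t).$$
A node falls silent if it would otherwise exceed its energy budget.

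**Decoding:** Let $\Pi_l=(\sum_ix_{il})^2$. Call layer $l$ *open* at node $j$ if $r_l<j$. The open layers form an initial segment of $0,\dots,2K$.

Node $j$ scores an open layer $l$ for a candidate message as follows. It hypothesizes a state in which that layer is open. It subtracts from $\mathbf Y_j$ the contributions of the layers above $l$, computed from the candidate. It then evaluates (1) with
$$\Pi=\Pi_l,\qquad N=N_j+\sum_{l'<l}\Pi_{l'}.\tag{16}$$
The score is the maximum over the at most $2^K$ hypotheses.

1. *Relay $j$* starts block $b+2j-1$, for $1\le b\le B'$, knowing $w^{b-1}$ and listening. After each frame, it lists the values of chunk $b$ whose scores so far on diagonal $b$ total at least $R_b+\gamma$, where $\gamma=J\ln^2n$. Once the list is nonempty, it picks a member and is informed for the rest of the block. If the list stays empty, it guesses. In all other blocks it is informed throughout. It therefore has an estimate of every prefix it must send.

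2. *The destination* waits until the end. It accepts a message if, for every $b\le B'$, the scores on diagonals $b,\dots,B-2K$ total at least $\sum_{b'=b}^{B'}R_{b'}+B\gamma$. It outputs the accepted message if there is exactly one.

### B. Probability of error

Fix the message $w$. In the *ideal run*, all nodes use the true chunks and ignore their energy budgets. Each relay stops listening when the true chunk enters its list, or at the end of the block.

The actual run agrees with the ideal one if, in the ideal run, every true chunk is listed, no wrong chunk is listed, and no budget is exceeded. It therefore suffices to analyze the ideal run.

**Step 1: wrong candidates.** Condition on the noises and on the codewords of $w$ under all dithers. This determines the ideal run and leaves the matrices $G$ independent and uniform.

Suppose a candidate's prefix differs from the true one in a given layer and frame. The vector being scored depends only on the conditioned variables and on matrices of higher layers. Apply Theorem 2b) and sum over dithers and states. The average of $e^{\text{score}}$ over this layer's matrix is then at most $2^{K+1}n^{2K+1}$. Averaging from the lowest layer upward, the exponential of a sum of $L$ such scores has mean at most $e^{O(L\ln n)}$.

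A relay test involves $O(J)$ scores and at most $e^{R_b}$ candidates. By Markov's inequality, some relay lists a wrong chunk with probability at most
$$KBJ\,e^{-\gamma+O(J\ln n)}\to0.$$

At the destination, at most $\exp\sum_{b'\ge b}R_{b'}$ messages first differ from $w$ in chunk $b$. Applying test $b$ to them shows that a wrong message is accepted with probability at most
$$B\,e^{-B\gamma+O(BJ\ln n)}\to0.$$

**Step 2: a typical event.** A *segment* is a run of consecutive frames within one block. There are at most $BJ^2$ segments. The true codewords are independent of the noises. By Gaussian and chi-square tail bounds, with probability tending to one, all dither selections succeed and every segment of length $m$ in block $t$ satisfies
$$\langle\mathbf c_l,\mathbf c_{l'}\rangle=m\mathbf 1\{l=l'\}+O(J\ln n),\qquad|\langle\mathbf c_l,\mathbf Z_j\rangle|+\big|\|\mathbf Z_j\|^2-mN_j\big|=O(\sqrt{m_t\ln n}).\tag{17}$$
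Assume this event from now on. Node $i$ uses energy at most $n(P_i-\delta)+O(BJ\ln n)\le nP_i$, so no budget is exceeded.

For the true message and state, the vector scored for an open layer is $\sum_{l'\le l}\sqrt{\Pi_{l'}}\mathbf c_{l'}+\mathbf Z_j$. Let $\imath_{jl}$ be its density (2), with signal $\sqrt{\Pi_l}\mathbf c_l$ and parameters (16). By Theorem 2a), the true score in each frame is at least $\imath_{jl}-O(\ln n)$.

Each block splits into at most $K+1$ segments of constant state. On any segment of constant state, (2) and (17) give
$$\imath_{jl}=mC(\Pi_l/N)+O\big(\sqrt{\Pi_lm_t\ln n}\big).\tag{18}$$
Let $I_{j,b}$ be the total density of the layers open at node $j$ on diagonal $b$. Let $I'_{j,t}$ be the corresponding total in block $t$.

**Step 3: each relay decodes and wastes little.** Consider relay $j$ and chunk $b$. The earlier probes have energy $o(\Gamma_j)$ per block, and the errors in (18) are $O(g^4\sqrt{\ln n})=o(\Gamma_j)$. By (15), layers $0,\dots,2j-2$ on diagonal $b$ therefore supply total density
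$$R_b-\Gamma_j+o(\Gamma_j),$$
whenever the earlier relays stopped listening.

By (14), listening to the probe for a whole block would add $(2+o(1))\Gamma_j$. Since $\gamma=o(\Gamma_j)$, the true chunk enters the list by the end of the block.

Just before the last listening frame, the accumulated density is at most $R_b+\gamma+O(J\ln n)$. If that frame is the first of the block, this follows from the last display. Otherwise it follows from the stopping rule. By (18), one probe frame adds $O(\Gamma_j/J+\sqrt{\Gamma_j\ln n})$. Hence
$$I_{j,b}\le R_b+\tilde O(g^2),\qquad1\le j\le K,\quad 1\le b\le B'.\tag{19}$$

**Step 4: the weighted density hardly depends on the state.** Let $\sigma_j=\sum_{l:\,r_l<j}\Pi_l$ be the power open at node $j$. Then $\sigma_j=sN_j+O(1/u_t)$ and
$$\sum_j\nu_j\sigma_j=\sum_l\Pi_l/\Omega_{r_l}.$$

For $l<2K$, the nonzero amplitudes are proportional to $\omega_0,\dots,\omega_{r_l}$ in every state. Thus $\Pi_l/\Omega_{r_l}=\sum_ix_{il}^2/\omega_i$.

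For $l=2K$, the difference $\sum_ix_{il}^2/\omega_i-\Pi_l/\Omega_K$ is a nonnegative quadratic form that vanishes on multiples of $(\omega_i)$. It is therefore $O(u_t^{-2})$.

By (6), it follows that $\sum_j\nu_j(\sigma_j-sN_j)=O(\delta+u_t^{-2})$. Since $\mu_j/N_j\propto\nu_j$, Taylor's formula gives, in every state,
$$\sum_j\mu_jC(\sigma_j/N_j)=C+O(\delta+u_t^{-2}).\tag{20}$$

By the first line of (2), the densities of the open layers telescope. Their sum is the density of the signal $\sum_{l:\,r_l<j}\sqrt{\Pi_l}\mathbf c_l$ in noise $\mathbf Z_j$, with parameters $(\sigma_j,N_j)$.

Put $\mathbf E_j=\sum_{i<j}\sqrt{\pi_i}\,\mathbf c_{2i}$. On a segment of constant state, the fraction in the second line of (2) differs from $\xi_j(\mathbf E_j)$ by
$$O(J\ln n)+O(\sqrt{\Gamma_K\ln n})+O(\sqrt{m_t\ln n}/u_t).$$
By (17), these three terms account for the signal energy, the probes and the changes in the coefficients, respectively.

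Let $\Xi_t$ be $\sum_j\mu_j\xi_j(\mathbf E_j)$ evaluated on block $t$. Using (20), we obtain
$$\sum_j\mu_jI'_{j,t}=m_tC+\Xi_t+O(m_t\delta+m_0/u_t)+\tilde O(g^2).\tag{21}$$
By (12), the error terms sum to $O(\Delta)$ over all blocks.

**Step 5: the destination.** Fix $b\le B'$. The layer–block pairs that lie in blocks $b,\dots,B'$ but not on diagonals $b,\dots,B'$ all belong to blocks $b,\dots,b+2K-1$. By (18), each layer has density at least $-o(m_0)$ in a block, and $I'_{j,t}=(C+o(1))m_t$. Hence, for large $n$,
$$\sum_{b'=b}^{B'}I_{j,b'}\ge\sum_{t=b}^{B'}I'_{j,t}-3KCm_b.$$

Average this inequality with the weights $\mu_j$, and use (13), (19) and (21). Since $m_{B'+1}=O(\Delta)$ and $\theta=3KC+1$, we get
$$\mu_{K+1}\sum_{b'=b}^{B'}(I_{K+1,b'}-R_{b'})\ge m_b+\Psi_b-O(\Delta),\qquad\Psi_b=\sum_{t=b}^{B'}\Big(\Xi_t-\frac{x\sqrt n}{B'}\Big).\tag{22}$$

Suppose that $\Psi_1\ge0$. Each summand of $\Psi_b$ is $\tilde O(g^4)=o(m_0)$. Comparing $\Psi_b$ with $\Psi_1$ and with the empty sum, (12) gives
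$$\Psi_b\ge-\min(b,B+1-b)\,m_0\ge-m_b.$$
Thus the left side of (22) is at least $-O(\Delta)$, simultaneously for all $b$.

Every test also includes the $T-2K$ diagonals $B'+1,\dots,B-2K$, which carry no new chunk. By (18), each of them contributes density at least $C\Delta/2$. Since $T\to\infty$, their total exceeds the $O(\Delta)$ deficit, the threshold $B\gamma$ and the $O(BJ\ln n)$ loss from densities to scores. The true message therefore passes every test.

The average error probability is thus at most $\Pr\{\Psi_1<0\}+o(1)$. The first $B'$ blocks have length $n-o(\sqrt n)$, and on them the sequences $\mathbf E_j$ satisfy (11) by (17). Lemma 6 gives
$$\Pr\{\Psi_1<0\}\to1-Q(x/\sqrt{V_K}).$$
Some fixed choice of matrices and dithers does at least as well as the average. ∎

## V. The Converse: Proof of Theorem 4b) and c)

Consider codes with $\ln M\ge nC+x\sqrt n$ along a sequence of lengths, and let $\mathcal S$ be the event of no error. It suffices to show that $\limsup\Pr\{\mathcal S\}\le Q(x/\sqrt{V_K})$.

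Define the predictable sequences
$$\mathbf E_j=\sum_{i<j}\mathbf X_i-\frac{\Omega_{j-1}}{\omega_j}\mathbf X_j\quad(j\le K),\qquad\mathbf E_{K+1}=\sum_{i=0}^K\mathbf X_i.$$
By (6), (7) and the power constraints,
$$\sum_j\nu_j\big(\|\mathbf E_j\|^2-nsN_j\big)\le0.\tag{23}$$

For predictable $\mathbf E$, let $\imath_j(\mathbf E)$ be the density (2) of $\mathbf E$ in noise $\mathbf Z_j$, with parameters $(sN_j,N_j)$. That is,
$$\imath_j(\mathbf E)=nC+\frac{\|\mathbf E\|^2-nsN_j}{2(1+s)N_j}+\xi_j(\mathbf E).\tag{24}$$

**Change of measure:** In case c), we use $\mathbf E=\mathbf E_j$. In case b), we also use $\mathbf E=\mathbf E_j\pm n^{-1/6}\mathbf X_i$ for $j\le i\le K$.

The factor $e^{-\imath_j(\mathbf E)}$ is a product of conditional likelihood ratios, so it defines a probability measure $\Pr'$. Under $\Pr'$, the entries of $\mathbf E+\mathbf Z_j$ are i.i.d. Gaussian and independent of the uniform message $W$.

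In case c), $\mathbf Y_j$ equals $\mathbf E_j+\mathbf Z_j$, plus a multiple of $\mathbf X_j$ if $j\le K$. Since $\mathbf X_j$ is a strictly causal function of $\mathbf Y_j$, the output $\mathbf Y_j$ is independent of $W$ under $\Pr'$.

In case b), the differences $\mathbf Z_{j'}-\mathbf Z_j$ for $j'>j$ keep their law under $\Pr'$, and are independent of the pair $(W,\mathbf E+\mathbf Z_j)$. Each $\mathbf Y_{j'}$ with $j'\ge j$ is the sum of $\mathbf E+\mathbf Z_j$, the difference $\mathbf Z_{j'}-\mathbf Z_j$, and a linear combination of $\mathbf X_j,\dots,\mathbf X_K$. By induction on time, $(\mathbf Y_j,\dots,\mathbf Y_{K+1})$ is independent of $W$ under $\Pr'$.

In both cases $\Pr'\{\mathcal S\}\le1/M$. Therefore
$$\Pr\{\mathcal S,\ \imath_j(\mathbf E)<\ln M-\ln n\}\le1/n.\tag{25}$$

**The empirical covariance:** Each $\xi_j(\mathbf E)$ is a sum of martingale differences with total variance $O(n)$. By Chebyshev's inequality and (25), outside an event of probability $o(1)$, success implies
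$$\imath_j(\mathbf E)\ge\ln M-\ln n,\qquad|\xi_j(\mathbf E)|\le n^{2/3}\tag{26}$$
for all the finitely many pairs $(j,\mathbf E)$ in use.

Then (24) gives $\|\mathbf E\|^2\ge nsN_j-O(n^{2/3})$. Since every $\nu_j$ is positive, (23) forces
$$\|\mathbf E_j\|^2=nsN_j+O(n^{2/3})\quad\text{for all }j.$$
In case c), this is (11).

In case b), the lower bounds for $\mathbf E_j\pm n^{-1/6}\mathbf X_i$ also give $\langle\mathbf E_j,\mathbf X_i\rangle=O(n^{5/6})$ for $i\ge j$. For $j'>j$, the difference $\mathbf E_{j'}-\mathbf E_j$ is a linear combination of these $\mathbf X_i$. Hence $\langle\mathbf E_j,\mathbf E_{j'}\rangle=nsN_j+O(n^{5/6})$, which is again (11).

**Combining the receivers:** Since $\mu_j/N_j\propto\nu_j$, equations (23), (24) and (26) yield
$$\ln M-\ln n\le\sum_j\mu_j\imath_j(\mathbf E_j)\le nC+\sum_j\mu_j\xi_j(\mathbf E_j).$$
Apart from probability $o(1)$, success thus implies both (11) and $\Xi\ge x\sqrt n-\ln n$. Lemma 6 and the continuity of $Q$ complete the proof. ∎

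## VI. Conclusion

On coherent Gaussian channels with any fixed number of relays, nested lattice codes approach the DF rate with dispersion $V_K$. This is optimal among all codes for physically degraded noises, and among DF codes for the feed-forward channel with independent noises.

Three cases are not settled here: channels that are not coherent, channels with general link gains, and the converse for independent noises when $h=1$ and $K\ge2$. We also make no claim about decoding complexity.

## Appendix: Proof of Lemma 6

Write the noise vector at time $t$ as a fixed linear image of a standard Gaussian vector $\mathbf g_t$. Then
$$\Xi=\sum_{t=1}^n\big(\operatorname{tr}D-\mathbf g_t^TD\mathbf g_t+\mathbf b_t^T\mathbf g_t\big),$$
where $D$ is a fixed symmetric matrix and $\mathbf b_t$ is predictable. From (10),
$$2\operatorname{tr}D^2=\frac{s^2}{2(1+s)^2}\sum_{i,j}\mu_i\mu_j\rho_{ij}^2,\qquad\sum_t\|\mathbf b_t\|^2=\sum_{i,j}\frac{\mu_i\mu_j\rho_{ij}\langle\mathbf E_i,\mathbf E_j\rangle}{(1+s)^2\sqrt{N_iN_j}}.$$

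In both noise models, a nonzero $\rho_{ij}$ with $i\le j$ equals $\sqrt{N_i/N_j}$. Put
$$v=\frac{s}{(1+s)^2}\sum_{i,j}\mu_i\mu_j\rho_{ij}^2 ,$$
so that $2\operatorname{tr}D^2+v=V_K$. On $\mathcal G_n$ we have $|\sum_t\|\mathbf b_t\|^2-nv|\le\eta'_nn$ for some deterministic $\eta'_n\to0$.

Let $\mathbf b'_t=\mathbf b_t$ as long as $\sum_{t'\le t}\|\mathbf b_{t'}\|^2\le n(v+\eta'_n)$, and let $\mathbf b'_t=\mathbf 0$ afterwards. Put
$$\zeta^2=n(v+\eta'_n)-\sum_t\|\mathbf b'_t\|^2.$$
Define $\Xi'$ by replacing $\mathbf b_t$ with $\mathbf b'_t$ in $\Xi$ and adding $\zeta g'$, where $g'$ is an independent standard Gaussian. On $\mathcal G_n$, we have $\Xi'-\Xi=\zeta g'$ and $\zeta^2\le2\eta'_nn$. Both claims therefore follow once $\Xi'/\sqrt n$ is shown to converge in law to $\mathcal N(0,V_K)$.

Fix a real $y$ and put $\lambda=y/\sqrt n$. The conditional log-moment generating function at $\lambda$ of term $t$ of $\Xi'$ is
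$$\lambda\operatorname{tr}D-\tfrac12\ln\det(I+2\lambda D)+\tfrac{\lambda^2}2\,\mathbf b_t'^T(I+2\lambda D)^{-1}\mathbf b'_t,$$
which equals
$$\tfrac{\lambda^2}2\big(2\operatorname{tr}D^2+\|\mathbf b'_t\|^2\big)+O\big(|\lambda|^3(1+\|\mathbf b'_t\|^2)\big).$$
The added term contributes $\lambda^2\zeta^2/2$.

The sum $L$ of these quantities is $y^2V_K/2+o(1)$, uniformly over all outcomes. Successive conditioning gives $\mathbb Ee^{\lambda\Xi'-L}=1$. Hence $\mathbb Ee^{y\Xi'/\sqrt n}\to e^{y^2V_K/2}$ for every $y$, which implies convergence in law. ∎

## References

[1] Y. Song and N. Devroye, "Lattice codes for the Gaussian relay channel: Decode-and-Forward and Compress-and-Forward," arXiv:1111.0084.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[3] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, 2005.

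[4] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[5] A. Reznik, S. R. Kulkarni and S. Verdú, "Degraded Gaussian multirelay channel: Capacity and optimal power allocation," *IEEE Trans. Inf. Theory*, 2004.

[6] M. Nokleby and B. Aazhang, "Lattice coding over the relay channel," *Proc. IEEE ICC*, 2011.

[7] K. Azarian, H. El Gamal and P. Schniter, "On the achievable diversity-multiplexing tradeoff in half-duplex cooperative channels," *IEEE Trans. Inf. Theory*, 2005.

[8] K. R. Kumar and G. Caire, "Coding and decoding for the dynamic decode and forward relay protocol," arXiv:0801.2588.

[9] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, 2009.

[10] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

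[11] S. L. Fong and V. Y. F. Tan, "Achievable rates for Gaussian degraded relay channels with non-vanishing error probabilities," arXiv:1604.01566.

[12] J. Scarlett and V. Y. F. Tan, "Second-order asymptotics for the Gaussian MAC with degraded message sets," arXiv:1310.1197.

[13] S. L. Fong and V. Y. F. Tan, "A tight upper bound on the second-order coding rate of the parallel Gaussian channel with feedback," *IEEE Trans. Inf. Theory*, 2017.

[14] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, 2004.

[15] A. Ingber, R. Zamir and M. Feder, "Finite dimensional infinite constellations," arXiv:1103.0171.

[16] A. Campello, D. Dadush and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," arXiv:1707.06688.

[17] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

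[18] O. Ordentlich, "The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding," preprint, 2025.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.
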